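# The Price of an Unknown Discount Factor in a One-Armed Bandit Problem With a Concomitant Variable

Claude

*Autonomous unpublished manuscript*

Woodroofe (1979) found that the discount factor may be ignored asymptotically in a Bayesian allocation model with a covariate. We determine what ignoring it can cost when no limit is taken. Suppose that the regression slope and the covariate and error distributions are known, that all distributions have finite means, and that the errors have a density. (a) For every prior, one randomized policy has Bayes regret at most $1+\tau=1.47767\ldots$ times the minimum for all discount factors at once, where $\tau^2e^{1+\tau}=1$. Whatever the covariate and error distributions, no smaller constant serves for all priors. (b) The corresponding sharp constants are $e/(e-1)$ for an unknown finite horizon and 2 for stationary policies. (c) If the slope is the unknown parameter instead, the worst case over priors, covariates, and errors rises to $e$, for an unknown discount factor and for an unknown horizon alike.

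KEY WORDS: Sequential allocation; Bayes regret; Competitive ratio; Excessive functions; Rent-or-buy problems.

## 1. INTRODUCTION AND SUMMARY

Consider a clinic that must choose, for each arriving patient, between a familiar treatment and an untested one. Using the untested treatment yields information that benefits later patients. The worth of this information depends on how many patients are still to come, or on the discount factor that stands in for their number, and the clinic is unlikely to know either. We ask how well one policy can serve for all of their possible values.

We use the formulation of Woodroofe (1979). Patient $k=0,1,\ldots$ presents a covariate $X_k$, and the gain from the new treatment is
$$Y_k=X_k+\Theta+Z_k. \tag{1.1}$$
The covariates and errors have known distributions $F$ and $G$, and $\Theta$ has a prior distribution $\pi$. After seeing $X_k$ we either receive and observe $Y_k$ ($\delta_k=1$) or do not ($\delta_k=0$). The expected loss at time $k$, relative to a clinic that knows $\Theta$, is
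$$r_k(\delta)=E\{(X_k+\Theta)^+-\delta_k(X_k+\Theta)\}.$$
The discounted regret is $R_\alpha(\delta)=\sum_k\alpha^kr_k(\delta)$, and the regret at horizon $N$ is $V_N(\delta)=\sum_{k<N}r_k(\delta)$. Their minima over policies are denoted by $R_\alpha$ and $V_N$.

Woodroofe gave two simple conditions on a policy, neither involving $\alpha$. Under regularity assumptions, he proved that they imply second-order asymptotic optimality as $\alpha\to1$, and he concluded that a covariate reduces the importance of the discount factor. In that result the prior is fixed while $\alpha\to1$. A version that is uniform in both would assert that for each prior some policy satisfies
$$R_\alpha(\delta)\le cR_\alpha\quad\text{for all }0<\alpha<1, \tag{1.2}$$
or, more strongly,
$$V_N(\delta)\le cV_N\quad\text{for all }N\ge1. \tag{1.3}$$
We find the least $c$ for which these assertions are true, allowing randomized policies. Let $\tau=.47767\ldots$ be the positive root of $\tau^2e^{1+\tau}=1$.

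| Model and policies | Least $c$ in (1.2) | Least $c$ in (1.3) |
|---|---|---|
| Model (1.1), all policies | $1+\tau$ | $e/(e-1)$ |
| Model (1.1), stationary policies | $2$ | $2$ |
| $Y=\Theta X+Z$, all policies | $e$ | $e$ |

The first line is our principal result. In the first two lines the upper bounds are attained by policies that obey Woodroofe's two conditions. They require only finite means and a density for $G$. The lower bounds hold for each fixed $F$ and $G$ as the prior varies, even if it is required to be normal. Thus no covariate distribution makes the discount factor unimportant uniformly in the prior. The last line is a worst case over $\pi$, $F$, and $G$ together. It shows that the known slope in (1.1) cannot be dispensed with.

The constants in the first line are those of a rent-or-buy problem, in which one pays a unit rent each period until one pays a price $u$ once and for all. It is easy to imitate that problem with a bandit. The difficulty is to show that no bandit of the form (1.1) is worse, although its information arrives one observation at a time, at a cost that varies with the covariate and the posterior. We prove that the minimal regret is concave in the effective horizon, and that its increments are supermartingales under every policy. These facts bound the regret by that of a sum of rent-or-buy problems, and a minimax argument then produces the policy. The policies in the first line are therefore not explicit. The one in the second line is: it draws its threshold uniformly between Woodroofe's two bounds.

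Sarkar (1991) extended the asymptotic optimality of the myopic rule to a more general model, and Goldenshluger and Zeevi (2009) obtained minimax rates for (1.1) with normal errors. Two other works compare one policy with the Bayes policy at every horizon. Raghavan, Slivkins, Vaughan, and Wu (2020) did so for batched greedy rules in smoothed linear models, up to polylogarithmic factors. Sellke and Valiant (2026), following Guha and Munagala (2014), proved that Thompson sampling with independent arms is within a factor 2 of the best policy. Their loss counts selections of an inferior arm and does not weight them by the reward lost.

We borrow several ideas from the theory of online algorithms. The ratio $e/(e-1)$ for renting or buying is due to Karlin, Manasse, McGeoch, and Owicki (1994). Lotker, Patt-Shamir, and Rawitz (2008) decomposed additive problems with many options into two-option problems, and gave the upper bound $e$ for nonadditive ones. Our (2.5) is the analog of their decomposition. Ma and Tzamos (2023) obtained the ratios 2 and $e/(e-1)$ for a buyer of information who does not know the law of future signals. In our problem that law is known and the horizon is not. The rent-or-buy calculation that gives $1+\tau$ is elementary, and I claim no novelty for it. Section 5 uses the bidding theorem of Chrobak, Kenyon, Noga, and Young (2006).

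## 2. STRUCTURE OF THE MINIMAL REGRET

This section fixes notation and examines how the minimal regret varies with the discount factor and the horizon.

### 2.1 The Model

Let $\Theta\sim\pi$, $X_k\sim F$, and $Z_k\sim G$, $k\ge0$, be independent with finite means. We suppose that $G$ has mean zero and a density. No density is required of $F$, so the classical problem without a covariate is included.

Let $\mu=\mu(\pi)$ be the mean of $\pi$, and put
$$M(\theta)=E(X+\theta)^+,\qquad h(y)=h_\pi(y)=\int M\,d\pi-M(\mu+y).$$
The function $h$ is concave, nonincreasing, and Lipschitz with constant one. It tends to $-\infty$ as $y\to\infty$, and $h(0)\ge0$ by Jensen's inequality. Define
$$b(\pi)=h(0),\qquad \rho_1(\pi)=\max\{y:h(y)\ge0\}.$$
Then $\rho_1\ge0$ and $h(\rho_1)=0$, which is Woodroofe's equation (2.8).

### 2.2 Policies and Their Regrets

Let $U_0,U_1,\ldots$ be uniform on $[0,1]$, independent of each other and of the preceding variables. A policy chooses $\delta_k\in\{0,1\}$ as a function of $X_k$, $U_k$, and the history $H_k=(X_i,U_i,\delta_i,\delta_iY_i:i<k)$. It may depend on $\pi$, $F$, and $G$. Let $\pi_k$ be the posterior distribution given $H_k$, and let $\mu_k$ be its mean.

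A policy is *stationary* if $\delta_k$ is a fixed function of $(X_k,\pi_k,U_k)$. We write $\mathcal W$ for the class of policies that obey Woodroofe's conditions almost surely:
$$\delta_k=1\ \text{ if }X_k+\mu_k>0,\qquad \delta_k=0\ \text{ if }X_k+\mu_k+\rho_1(\pi_k)<0 .$$

For a nonincreasing summable sequence $a=(a_0,a_1,\ldots)$, let
$$R(a,\delta)=\sum_ka_kr_k(\delta),\qquad R(a)=\inf_\delta R(a,\delta).$$
The series converges because $0\le r_k\le E|X+\Theta|$. Since $R(a,\delta)=\sum_{N\ge1}(a_{N-1}-a_N)V_N(\delta)$, a policy that satisfies (1.3) has $R(a,\delta)\le cR(a)$ for every such $a$. In particular, (1.3) implies (1.2).

### 2.3 Optimal Policies

Let $\pi^*$ be the posterior after one observation of $Y-X=\Theta+Z$. For a function $v$ of the prior, put
$$Pv(\pi)=E^\pi v(\pi^*),\qquad Dv=v-Pv,\qquad Tv=v+h(Dv).$$
Every $v$ that we use is bounded by a multiple of $E^\pi|X+\Theta|$, so all expectations are finite. The alternative form
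$$Tv=\int M\,d\pi+\int\min\{v,\ Pv-x-\mu\}\,F(dx)$$
shows that $T$ is monotone and concave in $v$.

The law of $\pi^*$ does not depend on the covariate. Hence, under any policy,
$$r_k+Ev(\pi_{k+1})=E\Big\{\int M\,d\pi_k+v(\pi_k)-\delta_k[X_k+\mu_k+Dv(\pi_k)]\Big\}\ge E\,Tv(\pi_k). \tag{2.1}$$
Equality holds if $\delta_k$ is the indicator of $X_k+\mu_k+Dv(\pi_k)>0$. We call this choice the *$v$-rule*. It obeys Woodroofe's conditions whenever $0\le Dv\le\rho_1$.

Regarded as functions of the prior, the minimal regrets satisfy the usual dynamic programming equations (cf. Woodroofe 1979, Sec. 2.3):
$$V_0=0,\qquad V_{N+1}=TV_N,\qquad R_\alpha=T(\alpha R_\alpha)\quad(0\le\alpha<1).$$
In particular, $V_1=R_0=b$. The quantity $\rho_\alpha=DR_\alpha$ is Woodroofe's expected gain in information, and the last equation reads
$$(1-\alpha)R_\alpha=h(\alpha\rho_\alpha). \tag{2.2}$$

Call $w$ *excessive* if $w\ge0$ and $Pw\le w$. Since $Ew(\pi_{k+1})=E\{w(\pi_k)-\delta_kDw(\pi_k)\}$, an excessive $w$ has the property that
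$$Ew(\pi_k)\text{ is nonincreasing in }k\text{ under every policy.} \tag{2.3}$$
Each $R_\alpha$ is excessive, because a free observation may be ignored. With (2.2), this gives $0\le\alpha\rho_\alpha\le\rho_1$.

Finally, $T(v+w)-Tv=w+h(Dv+Dw)-h(Dv)$. Because $h$ is nonincreasing and Lipschitz with constant one, it follows that
$$Pw\le T(v+w)-Tv\le w\qquad\text{for excessive }w. \tag{2.4}$$

### 2.4 Dependence on the Discount Factor

Suppose that $f$ is concave and nondecreasing on $[0,\infty)$ and linear on $[0,1]$, with $f(0)=0$. Then
$$f(s)=\int\min(s,u)\,m(du), \tag{2.5}$$
where $m$ is the finite measure on $[1,\infty]$ determined by $m(s,\infty]=f'(s+)$.

*Lemma 1:* For each prior there is a finite measure $m$ on $[1,\infty]$ for which
$$R_\alpha=\int\min\{(1-\alpha)^{-1},u\}\,m(du),\qquad0\le\alpha<1.$$
In particular, $R_\alpha$ is nondecreasing and $(1-\alpha)R_\alpha$ is nonincreasing in $\alpha$.

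*Proof:* Write $f(s)=R_{1-1/s}$ for $s\ge1$. Fix $s$, let $\alpha=1-1/s$, and let $\delta$ use the $\alpha R_\alpha$-rule at all times. Put $v_k=ER_\alpha(\pi_k)$. Then $v_k$ is nonincreasing by (2.3), and $r_k=v_k-\alpha v_{k+1}$ by (2.1). If $\beta=1-1/t$ with $t\ge1$, then
$$f(t)\le R_\beta(\delta)=v_0+(\beta-\alpha)\sum_k\beta^kv_{k+1}=v_0+\frac{t-s}{s}\,\psi(t),$$
where $\psi(t)=(1-\beta)\sum_k\beta^kv_{k+1}$.

Now $\psi(t)$ is the mean of a nonincreasing sequence under a geometric distribution that increases stochastically with $t$. So $\psi$ is nonincreasing, and $0\le\psi\le v_0$. Hence $(t-s)\psi(t)\le(t-s)\psi(s)$, whatever the sign of $t-s$, and
$$f(t)\le[v_0-\psi(s)]+t\,\psi(s)/s,$$
with equality at $t=s$.

Thus $f$ is an infimum of lines with nonnegative slopes and intercepts. It is therefore concave and nondecreasing, and $f(t)/t$ is nonincreasing. The last property gives $f'(1+)\le f(1)$, so the extension $f(t)=tf(1)$ to $[0,1]$ preserves concavity. Now apply (2.5). ∎

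Woodroofe showed that $\rho_\alpha\to\rho_1$ when $F(x)<1$ for all $x$. The next lemma shows that the convergence is monotone.

*Lemma 2:* If $0\le\alpha\le\beta<1$, then $\rho_\alpha\le\rho_\beta$. Consequently, $R_\beta-R_\alpha$ is excessive.

*Proof:* Let $\Gamma(\alpha,y)=h(\alpha y)-(1-\alpha)y$. By (2.2),
$$\Gamma(\alpha,\rho_\alpha)=P[(1-\alpha)R_\alpha],$$
which is nonincreasing in $\alpha$ by Lemma 1. For fixed $y\ge0$, the Lipschitz property of $h$ makes $\Gamma(\alpha,y)$ nondecreasing in $\alpha$. Therefore
$$\Gamma(\beta,\rho_\beta)\le\Gamma(\alpha,\rho_\alpha)\le\Gamma(\beta,\rho_\alpha).$$
Since $\Gamma(\beta,\cdot)$ is strictly decreasing, $\rho_\beta\ge\rho_\alpha$. ∎

### 2.5 Dependence on the Horizon

We shall need $V_s$ for real $s\ge0$. Define $V_s=sb$ for $0\le s\le1$ and $V_{s+1}=TV_s$ for $s\ge0$. This agrees with the earlier definition at the integers.

*Lemma 3:* If $s\le t$, then $V_t-V_s$ is excessive. For each prior, $V_s$ is concave in $s$ and has a representation (2.5), with a measure that we denote by $\bar m$.

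*Proof:* If $w$ is excessive, so is $w'=T(v+w)-Tv$, since (2.4) gives $w'\ge0$ and $Pw'\le Pw\le w'$. Because $b$ is excessive, the first assertion follows by induction when $s$ and $t$ lie in one interval $[n,n+1]$. It follows in general by addition.

Since $T$ is monotone and concave, concavity of $V_s$ on an interval $I$, for all priors, implies concavity on $I+1$. Thus $V_s$ is concave on $[1,2]$. By (2.4), $0\le V_{1+s}-V_1\le sb$ for $0\le s\le1$, so $V_s$ is concave on $[0,2]$. It is then concave on each of the overlapping intervals $[n,n+2]$, and hence on $[0,\infty)$. ∎

## 3. UNIFORMLY NEAR-OPTIMAL POLICIES

We now prove the upper bounds for (1.1). The first step replaces an unknown discount factor or horizon by a random one whose distribution is known.

### 3.1 A Minimax Reduction

*Lemma 4:* Let $\mathcal C$ be either $\mathcal W$ or the class of all policies. Then the set of sequences $(r_k(\delta))_{k\ge0}$, $\delta\in\mathcal C$, is convex and compact in the product topology.

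Further, let $\mathcal A$ be a family of nonincreasing summable sequences. Suppose that for each finite combination $a=\sum\lambda_ia^i$, with $a^i\in\mathcal A$ and $\lambda_i>0$, some $\delta\in\mathcal C$ has
$$R(a,\delta)\le c\sum\lambda_iR(a^i). \tag{3.1}$$
Then a single $\delta\in\mathcal C$ has $R(a,\delta)\le cR(a)$ for all $a\in\mathcal A$.

*Proof:* We use the standard description of a randomized strategy by its realization probabilities. For a word $d\in\{0,1\}^k$, let $q_d$ be the conditional probability that $(\delta_0,\ldots,\delta_{k-1})=d$, given $\Theta$ and all the $(X_i,Y_i)$. Then
$$q_\emptyset=1,\qquad q_d\ge0,\qquad q_{d0}+q_{d1}=q_d,$$
and $q_{d0}$ and $q_{d1}$ depend only on $X_0,\ldots,X_k$ and those $Y_i$ with $d_i=1$. Conversely, any such family comes from the policy that chooses $\delta_k=1$ with probability $q_{d1}/q_d$ after the actions $d$. Membership in $\mathcal W$ requires, in addition, that $q_{d0}$ and $q_{d1}$ vanish on certain fixed events.

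These constraints define a closed convex subset of a product of unit balls of $L^\infty$, each compact in its weak* topology. The map
$$r_k=E(X_k+\Theta)^+-\sum_{d\in\{0,1\}^k}E\{q_{d1}(X_k+\Theta)\}$$
is affine and continuous. This proves the first assertion.

Each $R(a,\delta)$ is a continuous function of the uniformly bounded sequence $(r_k)$. For $a^1,\ldots,a^n\in\mathcal A$, the vectors $(R(a^i,\delta)-cR(a^i))_{i\le n}$ therefore form a compact convex set. If this set missed the nonpositive orthant, strict separation would give nonnegative weights that violate (3.1). So every finite subfamily has a suitable policy, and compactness supplies one for all of $\mathcal A$. ∎

To verify (3.1) we compare the bandit with rent-or-buy problems. If the rent is one and the price is $u$, buying at time $j$ costs
$$\ell_a(j,u)=a_0+\cdots+a_{j-1}+ua_j,$$
and never buying costs $\ell_a(\infty,u)=\sum a_k$. Let
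$$\varphi_a(u)=\inf_j\ell_a(j,u),\qquad\varphi_a(\infty)=\sum a_k .$$
When $a_k=\beta^k$ and $s=(1-\beta)^{-1}$,
$$\ell_a(j,u)=s+(u-s)\beta^j. \tag{3.2}$$

### 3.2 An Unknown Discount Factor

*Theorem 1:* For any $\pi$, $F$, and $G$ as in Section 2.1, there is a policy $\delta\in\mathcal W$ for which
$$R_\alpha(\delta)\le(1+\tau)R_\alpha,\qquad0<\alpha<1.$$

*Proof:* Let $a_k=\sum_i\lambda_i\beta_i^k$ be a finite combination with $\lambda_i>0$ and $0<\beta_i<1$. Put $\alpha_k=a_{k+1}/a_k$. By the Schwarz inequality $\alpha_k$ is nondecreasing, and $\alpha_k\le\max\beta_i<1$. Let $\delta$ use, at time $k$, the $\alpha_kR_{\alpha_k}$-rule. Then $\delta\in\mathcal W$, and (2.1) gives
$$a_kr_k=a_kER_{\alpha_k}(\pi_k)-a_{k+1}ER_{\alpha_k}(\pi_{k+1}).$$
Sum over $k$. The expectations are bounded and $a_k\to0$, so
$$R(a,\delta)=a_0R_{\alpha_0}(\pi)+\sum_{k\ge1}a_kE\{R_{\alpha_k}(\pi_k)-R_{\alpha_{k-1}}(\pi_k)\}.$$
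By Lemma 2 and (2.3), replacing $\pi_k$ by $\pi$ can only increase each term. Summing by parts, and then using Lemma 1 with $(1-\alpha_k)^{-1}=a_k/(a_k-a_{k+1})$, we obtain
$$R(a,\delta)\le\sum_k(a_k-a_{k+1})R_{\alpha_k}(\pi)=\int\sum_k\min\{a_k,\ u(a_k-a_{k+1})\}\,m(du).$$
For any $j$, bound the minimum by its first entry when $k<j$ and by its second entry when $k\ge j$. The sum is then at most $\ell_a(j,u)$. Hence
$$R(a,\delta)\le\int\varphi_a(u)\,m(du). \tag{3.3}$$

It remains to bound $\varphi_a$. For finite $u$, write $\tau u=n+y$ with $n$ an integer and $0\le y<1$. Let $J$ equal $n+1$ with probability $y$, and $n$ otherwise. Consider the mean of (3.2) at $j=J$.

If $s\ge u$, then $1-\beta^J\le J/s$, and the mean is
$$u+(s-u)E(1-\beta^J)\le u+EJ=(1+\tau)u.$$
If $s<u$, then $E\beta^J=(1-1/s)^n(1-y/s)\le e^{-\tau u/s}$, and the mean is at most
$$s\Big[1+\max_{x\ge1}\,(x-1)e^{-\tau x}\Big]=s\,[1+\tau^{-1}e^{-1-\tau}]=(1+\tau)s.$$
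The same $J$ serves for every $\beta$. Therefore
$$\varphi_a(u)\le(1+\tau)\sum_i\lambda_i\min\{(1-\beta_i)^{-1},u\},$$
and this is trivially true for $u=\infty$. By (3.3) and Lemma 1, $R(a,\delta)\le(1+\tau)\sum\lambda_iR_{\beta_i}$. Lemma 4 completes the proof. ∎

### 3.3 An Unknown Horizon

For a mixture of finite horizons the ratios $a_{k+1}/a_k$ need not increase, and a different comparison is required.

*Theorem 2:* For any $\pi$, $F$, and $G$ as in Section 2.1, there is a policy $\delta\in\mathcal W$ for which
$$V_N(\delta)\le\frac e{e-1}V_N,\qquad N\ge1.$$

*Proof:* Let $\varphi$ be concave, nondecreasing, bounded, and linear on each of finitely many intervals, with $\varphi(0)=0$. Define a function of the prior by
$$\Lambda\varphi=\int_0^\infty\varphi'(s)\,dV_s=\int\varphi(u)\,\bar m(du).$$
This is a finite nonnegative combination of increments of $V_s$, so it is excessive by Lemma 3. We claim that if $\varphi'\le1$, then
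$$T(\Lambda\varphi)\le\Lambda\tilde\varphi,\qquad\text{where }\tilde\varphi(u)=\min\{u,\ 1+\varphi(u)\}. \tag{3.4}$$

The function $u-\varphi(u)$ is continuous and nondecreasing, and it runs from $0$ to $\infty$. Choose $t$ with $t-\varphi(t)=1$. Then $\tilde\varphi(u)=u$ for $u\le t$, and $\tilde\varphi(u)=1+\varphi(u)$ for $u\ge t$. Write $\Lambda\varphi=v+w$, where $v$ is the integral of $\varphi'\,dV_s$ over $[0,t]$ and $w$ is the integral over $[t,\infty)$.

We have $0\le\varphi'\le1$ and $\int_0^t\varphi'=t-1$, and the derivative of $V_s$ is nonincreasing. Hence $v\le V_{t-1}$. Since $w$ is excessive, (2.4) and the monotonicity of $T$ give
$$T(v+w)\le Tv+w\le TV_{t-1}+w=V_t+w=\Lambda\tilde\varphi.$$
This proves (3.4).

Now let $a_k=\sum_i\lambda_i1\{k<N_i\}$ with $\lambda_i>0$, and let $n=\max N_i$. Define $\varphi_n=0$ and
$$\varphi_k(u)=\min\{a_ku,\ a_k+\varphi_{k+1}(u)\},\qquad k<n.$$
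These functions are of the type just described, $\varphi_k'\le a_k$, and $\varphi_0=\varphi_a$. At time $k<n$, let $\delta$ use the $v_k$-rule with $v_k=\Lambda\varphi_{k+1}/a_k$. Thereafter let it be myopic. By (2.1) and (3.4), the latter applied to $\varphi_{k+1}/a_k$,
$$a_kr_k+E\Lambda\varphi_{k+1}(\pi_{k+1})\le E\Lambda\varphi_k(\pi_k).$$
Summation gives
$$R(a,\delta)\le\int\varphi_a(u)\,\bar m(du). \tag{3.5}$$

To see that $\delta\in\mathcal W$, take $S$ so large that $\varphi_{k+1}$ is constant beyond $S$. Lemma 3 gives $0\le Dv_k\le DV_S$. Also $DV_S\le\rho_1$, because $h(DV_S)=V_{S+1}-V_S\ge0$.

We bound $\varphi_a$ by the randomized rule of Karlin et al. (1994). Let $\xi$ have density $e^x/(e-1)$ on $[0,1]$, and for finite $u$ buy at time $J=\lfloor u\xi\rfloor$. At horizon $N$ the cost is at most $\min(u\xi,N)+u1\{u\xi<N\}$. With $y=\min(N/u,1)$, the mean of this bound is
$$\frac u{e-1}\Big[\int_0^y(1+x)e^x\,dx+y(e-e^y)\Big]=\frac e{e-1}\min(N,u).$$
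Thus $\varphi_a(u)\le\frac e{e-1}\sum\lambda_i\min(N_i,u)$ for all $u\in[1,\infty]$. By (3.5) and Lemma 3, condition (3.1) holds with $c=e/(e-1)$, and Lemma 4 applies. ∎

### 3.4 An Explicit Stationary Policy

Let $\delta^\circ$ give the new treatment to patient $k$ if and only if
$$X_k+\mu_k+U_k\,\rho_1(\pi_k)>0.$$
This policy is stationary, belongs to $\mathcal W$, and requires no dynamic programming.

*Theorem 3:* For any $\pi$, $F$, and $G$ as in Section 2.1, $V_N(\delta^\circ)\le2V_N$ for all $N$.

*Proof:* Let $p=p(\pi)$ be the probability that $\delta^\circ$ uses the new treatment when the posterior is $\pi$. Then
$$p\rho_1=\int_0^{\rho_1}\Pr\{X+\mu+y>0\}\,dy=M(\mu+\rho_1)-M(\mu)=b.$$
The conditional expected loss in one step is $b+E\{(X+\mu)^+-\delta(X+\mu)\}$. The quantity in braces is at most $\delta\rho_1$, so this loss is at most $b+p\rho_1=2b$. Hence $V_N(\delta^\circ)\le2A_N$, where
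$$A_N(\pi)=\sum_{k<N}E^\pi b(\pi_k)$$
is computed under $\delta^\circ$. We show by induction that $A_N\le V_N$ for all priors. Both vanish at $N=0$.

By (2.3), $0\le A_{N+1}-A_N\le b$. At a prior with $b=0$, all the $A_N$ vanish and there is nothing to prove. Suppose that $b>0$, so that $p>0$. Stationarity gives $A_{N+1}=b+A_N-pDA_N$, and therefore $0\le DA_N\le b/p=\rho_1$. On $[0,\rho_1]$ the concave function $h$ lies above its chord $b-py$. Consequently,
$$V_{N+1}=TV_N\ge TA_N\ge A_N+b-pDA_N=A_{N+1}.\qquad∎$$

## 4. LOWER BOUNDS

None of the three constants can be reduced, however favorable $F$ and $G$ may be.

*Theorem 4:* Fix $F$ and $G$ as in Section 2.1. Fix also a location-scale family of nondegenerate priors with finite means, such as the normal family.

(a) If $c<1+\tau$, there is a prior in the family for which no policy satisfies (1.2).

(b) If $c<e/(e-1)$, there is a prior in the family for which no policy satisfies (1.3).

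(c) If $c<2$, there is a prior in the family for which no stationary policy satisfies (1.2), and hence none satisfies (1.3).

*Proof:* Let $u$ be a large integer and let $L>0$. By adjusting first the location and then the scale, choose the prior so that $E\Theta^+=L$ and $E\Theta^-=Lu$. Put $\kappa=E|X|+E|Z|$ and $|a|=\sum a_k$.

For any policy, let $J\le\infty$ be the first time at which the new treatment is used. Then $J$ is independent of $\Theta$. The loss at time $k$ differs by at most $|X_k|$ from the nonnegative quantity $\Theta^+-\delta_k\Theta$. Thus
$$r_k\ge L\Pr\{J>k\}+Lu\Pr\{J=k\}-\kappa,$$
and
$$R(a,\delta)\ge L\,E\ell_a(J,u)-\kappa|a|\ge L\varphi_a(u)-\kappa|a|. \tag{4.1}$$

For an upper bound on $R(a)$, consider two policies. The first never uses the new treatment and has $r_k\le L+\kappa$. The second uses it on patient 0, and on all later patients if and only if $Y_0-X_0>0$. This policy has $r_0\le Lu+\kappa$. It can mistake the sign of $\Theta$ only when $|\Theta|\le|Z_0|$, so $r_k\le\kappa$ for $k\ge1$. Hence, if $a_0=1$,
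$$R(a)\le L\min(|a|,u)+\kappa|a|. \tag{4.2}$$
In each part below, we suppose that $c$ is attainable for every prior in the family. We let $L\to\infty$, which removes the terms in $\kappa$, and then let $u\to\infty$.

(a) Let $\sigma=\tau/(1+\tau)$. Take the discount factors for which $(1-\beta_1)^{-1}=u^2$ and $(1-\beta_2)^{-1}=\sigma u$, and put $a_k=\beta_1^k+\tau^{-1}\beta_2^k$. From (1.2), (4.1), and (4.2),
$$c\,(1+\sigma/\tau)\ge\varphi_a(u)/u.$$
By (3.2), with $j=xu$,
$$\frac{\ell_a(j,u)}u=1+(u-1)\big[1-(1-u^{-2})^{xu}\big]+\frac1\tau\Big[\sigma+(1-\sigma)\Big(1-\frac1{\sigma u}\Big)^{xu}\Big].$$
As $u\to\infty$, this converges uniformly on bounded sets of $x\ge0$ to
$$f(x)=1+x+\tau^{-1}\big[\sigma+(1-\sigma)e^{-x/\sigma}\big].$$
The second term of $\ell_a(j,u)/u$ increases with $x$ and tends to $x$, and the other terms are positive. So large values of $x$ do not affect the infimum, and $\liminf\varphi_a(u)/u\ge\min f$.

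The function $f$ is convex, and $f'(\tau)=1-\tau^{-2}e^{-1-\tau}=0$. Its minimum is therefore $f(\tau)=(1+\tau)(1+\sigma/\tau)$. Thus $c\ge1+\tau$.

(b) Let $\beta=1-1/u$, and average (1.3) over $N$ with the weights $(1-\beta)\beta^{N-1}$. The resulting sequence is $a_k=\beta^k$, for which $\varphi_a(u)=u$ by (3.2). The average of $\min(N,u)$ is $u(1-\beta^u)$, and that of $N$ is $u$. By (4.1) and (4.2), $c\ge(1-\beta^u)^{-1}$, which tends to $e/(e-1)$.

(c) The posterior does not change before time $J$. Under a stationary policy, therefore, $\Pr\{J=k\}=p(1-p)^k$ for some $p\in[0,1]$. For $a_k=(1-1/s)^k$,
$$\frac{E\ell_a(J,u)}{\min(s,u)}=\frac s{\min(s,u)}\cdot\frac{1+(u-1)p}{1+(s-1)p}. \tag{4.3}$$
This ratio increases with $p$ when $s=\sqrt u$ and decreases with $p$ when $s=u^2$. At $p=1/(u-1)$ its two values are $2/[1+(\sqrt u+1)^{-1}]$ and $2u/(u+2)$. For every $p$, one of the two ratios is at least the smaller of these numbers. Both numbers tend to 2, so $c\ge2$. ∎

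The same priors show that neither of the extreme policies in $\mathcal W$ admits any constant in (1.2). As $L\to\infty$, the myopic policy has $p\to0$, and (4.3) with $s=u^2$ tends to $u$. The policy that uses the new treatment whenever $X_k+\mu_k+\rho_1(\pi_k)>0$ has $p\to1$, because $M(\mu+\rho_1)=\int M\,d\pi\to\infty$. For that policy, (4.3) with $s=\sqrt u$ tends to $\sqrt u$.

## 5. COMPARISON WITH THE CASE OF AN UNKNOWN SLOPE

Woodroofe emphasized that, under (1.1), the information in an observation does not depend on the covariate. We used this fact in (2.1). To see what happens without it, consider the model
$$Y_k=\Theta X_k+Z_k,\qquad r_k(\delta)=E\{(\Theta X_k)^+-\delta_k\Theta X_k\}, \tag{5.1}$$
with the same assumptions on $\pi$, $F$, and $G$. Lemma 4 remains valid for the class of all policies, with the same proof.

For a set $B\subset\{1,\ldots,n\}$ that contains $n$, let $C_i(B)$ be the sum of the elements of $B$ up to and including the first one that is at least $i$. We use the following result of Chrobak et al. (2006, Theorem 4(b) and Lemmas 5 and 6).

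*Bidding theorem:* For each $c'<e$ there is an $n$ such that no random set $B$ of this kind satisfies $EC_i(B)\le c'i$ for all $i=1,\ldots,n$.

*Theorem 5:* In the model (5.1), for any $\pi$, $F$, and $G$, some policy satisfies (1.3), and hence (1.2), with $c=e$. For each $c<e$ there are finitely supported $\pi$ and $F$, and a $G$ with mean zero and a compactly supported density, for which no policy satisfies (1.2).

*Proof:* The upper bound follows from the familiar method of randomized doubling, as in Lotker et al. (2008). If $V_1=0$, repeating the best one-step rule incurs no regret. Suppose that $V_1>0$, and fix $\bar N$. Let $U$ be uniform on $[0,1]$, and for each integer $i$ put
$$N_i=\max\{N\le\bar N:V_N\le e^{i+U}\}.$$
This is zero for all sufficiently negative $i$. In increasing order of $i$, run the optimal policy for horizon $N_i$, discarding all earlier data each time.

Given $1\le N\le\bar N$, let $I$ be the least $i$ with $e^{i+U}\ge V_N$. Then $N_I\ge N$, so the regret at horizon $N$, given $U$, is at most
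$$\sum_{i\le I}e^{i+U}=\frac e{e-1}\,e^{I+U}.$$
Since $I+U-\log V_N$ is uniform on $[0,1]$, the mean of this bound is $eV_N$. The compactness in Lemma 4 removes the restriction $N\le\bar N$.

*The example.* Choose $c'$ and $0<\eta<1$ with $c(1+\eta)<c'<e$, and take $n$ from the bidding theorem. Choose $2n$ algebraically independent numbers
$$x_j\in(j,j+\eta),\qquad\gamma_i\in(2,3),\qquad1\le i,j\le n.$$
The products $\gamma_ix_j$ are then linearly independent over the rationals. Let $F$ be uniform on $\{x_1,\ldots,x_n\}$. For small $\epsilon>0$, let $\pi$ put mass $\epsilon^i$ on $\theta_i=\gamma_i-1$, $1\le i\le n$, and the remaining mass on $\theta_0=-1$. All limits below are taken as $\epsilon\to0$.

Let $K=\lceil\epsilon^{-n-1}\rceil$ and
$$Z=\sum_{i>j}\nu_{ij}\gamma_ix_j+\zeta,$$
where the $\nu_{ij}$ are uniform on $\{-K,\ldots,K\}$, $\zeta$ is uniform on a short interval centered at zero, and all are independent. Let $S$ be the support of $Z$. This error distribution has two properties.

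(i) If $i>j$, the laws of $Z$ and $Z+\gamma_ix_j$ are within $1/(2K+1)$ in total variation.

(ii) If $i\le j$, the sets $S$ and $S+\gamma_ix_j$ are disjoint.

The first follows by shifting $\nu_{ij}$ by one. The second follows from linear independence, once the interval for $\zeta$ is short enough. At the covariate $x_j$, the quantity $Y+x_j$ equals $Z$ under $\theta_0$ and $Z+\gamma_ix_j$ under $\theta_i$. So an observation there separates $\theta_0$ from $\theta_1,\ldots,\theta_j$ and says almost nothing about the other alternatives.

*The minimal regrets.* Define $\alpha_j$ by $(1-\alpha_j)^{-1}=\epsilon^{-j-1/2}$. Consider the policy that waits for the first patient with covariate $x_j$ and gives that patient the new treatment. It then gives the new treatment to all later patients if $Y+x_j\notin S$, and to none otherwise.

Under $\theta_0$ its discounted loss is at most $x_j$. Under $\theta_i$ with $1\le i\le j$ it loses only while waiting, at most $2n(n+1)$ in expectation. Under $\theta_i$ with $i>j$ it loses at most $2(n+1)\epsilon^{-j-1/2}$. Averaging over the prior,
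$$R_{\alpha_j}\le x_j+O(\epsilon^{1/2}). \tag{5.2}$$

*Reduction to bidding.* Suppose that, for arbitrarily small $\epsilon$, some policy $\delta$ satisfies (1.2). Write $\Pr_i$ for probability under $\theta_i$. Let $J_i$ be the first time at which the new treatment is used at a covariate $x_j$ with $j\ge i$. Let $t_i=\lceil\epsilon^{-i-1/4}\rceil$, so that
$$\alpha_i^{t_i}\to1,\qquad t_i/K\to0,\qquad\epsilon^it_i\to\infty.$$
Before time $J_i$, responses are observed only at covariates $x_j$ with $j<i$. Coupling these responses by (i), we find that
$$\Pr_i\{J_i\ge t_i\}\ge\Pr_0\{J_i\ge t_i\}-t_i/(2K+1).$$
With probability $1-o(1)$, at least $t_i/(2n)$ of the first $t_i$ patients have the covariate $x_n$. If $J_i\ge t_i$, none of them receives the new treatment, and under $\theta_i$ each causes a loss of at least one. Therefore
$$R_{\alpha_i}(\delta)\ge\epsilon^i\alpha_i^{t_i}\,\frac{t_i}{2n}\,\big[\Pr_0\{J_i\ge t_i\}-o(1)\big].$$
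The left side is bounded, by (1.2) and (5.2). It follows that the event $A=\{J_i<t_i\text{ for all }i\}$ has $\Pr_0(A)\to1$.

Now run $\delta$ under $\theta_0$, and list the indices $j$ of the covariates at which the new treatment is used. On $A$, let $B$ be the set of record values of this list; it contains $n$. Off $A$, let $B=\{n\}$. Each use of the new treatment at $x_j$ loses $x_j\ge j$. Hence, on $A$, $C_i(B)$ is at most the undiscounted loss through time $J_i<t_i$. Using (1.2) and (5.2),
$$E_0C_i(B)\le\frac{R_{\alpha_i}(\delta)}{\pi\{\theta_0\}\,\alpha_i^{t_i}}+n\Pr_0(A^c)\le c(1+\eta)\,i+o(1).$$
For small $\epsilon$ this is at most $c'i$ for every $i$, which contradicts the bidding theorem. ∎

The comparison with Theorem 1 shows what the known slope provides. Under (1.1), every observation has the same informational value, so those taken with a short future in mind count fully if the future proves to be long. In the example, a costlier observation supersedes the cheaper ones, and their cost is wasted. The error distribution that produces this effect is highly irregular. I do not know the best constant for (5.1) when the errors are normal.
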